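\documentclass{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem*{exmp}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\title{Convergence of MacQueen's $K$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sequential $K$-means method of MacQueen, in which each sample is given to the nearest center and each center is the running mean of its samples, together with its mini-batch version. Existing convergence proofs concern only the cost, modify the step-sizes, or exclude ties between centers. We show that on every finite dataset, from every initialization, the centers converge almost surely, the clusters stop changing after finitely many steps, and the limit is a local minimizer of the $K$-means cost. No separation or general position assumption is made. For continuous data the answer is different: we construct a smooth density, arbitrarily close to the uniform one on the three-dimensional ball, for which two centers fail to converge with positive probability. Hence the slow, unending oscillation that MacQueen could not rule out in 1967 does occur, but never on a finite dataset.
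\end{abstract}

\section{Introduction}

The name $K$-means was introduced by MacQueen \cite{macqueen} for a sequential procedure that repeats two steps: 1) draw a sample and give it to the nearest of $K$ centers; and 2) move that center to the mean of all the samples it has received. The procedure was later applied to finite training sets as online $K$-means \cite{bottou}, and its mini-batch version \cite{sculley} is a standard way to cluster large datasets.

The basic question about this method is whether its centers converge. For data with a density, MacQueen proved that the cost converges. He noted that this leaves room for the centers to oscillate slowly forever, even for two centers and the uniform distribution on a disk. The method is a stochastic gradient scheme, but three features separate it from the general theory. First, each center has its own random step-size, the reciprocal of its sample count, and the ratios of these step-sizes have no a priori bound. Second, the cost is not differentiable when a data point has two nearest centers, and such ties produce fixed points that are not local minimizers. Third, on a finite dataset the noise is discrete and may be degenerate.

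In this paper we answer the question. On a finite dataset, the centers converge and the clusters freeze (Theorem~\ref{thm:conv}), and the limit is a local minimizer, approached at rate $O(t^{-1}\log\log t)$ in cost (Theorem~\ref{thm:min}). These statements hold almost surely, for every dataset, initialization and batch size. For a smooth density, the centers need not converge (Theorem~\ref{thm:osc}).

Our starting point is the analysis of gradient based clustering by Armacki, Bajovic, Jakovetic and Kar \cite{armacki}, which builds on Kar and Swenson \cite{kar}. Since there are finitely many clusterings, the steps taken near a limit point are of two kinds. Either the clustering is stationary at that point, and the step does not increase the distance to it, or the gradient is bounded away from zero, and the step must be paid for by a decrease in cost. In \cite{armacki} this gives convergence of a deterministic method with one fixed step-size. We apply the dichotomy to each center separately, which makes the ratios of the step-sizes irrelevant. We then use it again to show that a late change of clusters has a fixed probability of starting a descent that leads away from the limit.

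We next compare our results with earlier work. Bottou and Bengio \cite{bottou} argue for convergence to a local minimum by appeal to general results on online gradient descent, without an analysis of the three features above. The closest result is due to Tang and Monteleoni \cite{tang}, who obtain an $O(1/t)$ rate on finite datasets. Their global theorem assumes that no stationary clustering has a tie, and uses a prescribed step-size common to all centers. So, Mahajan and Dasgupta \cite{so} treat data with a density, and prove convergence to the \emph{set} of stationary points for modified step-sizes.

For general nonsmooth costs and a common step-size, limit points of the stochastic subgradient method are critical \cite{davis}, and bounded deterministic iterates converge for steps of order $1/t$ \cite{lai}, under tameness assumptions. Results on avoiding non-minimizers, such as \cite{pemantle}, \cite{bianchi}, need smoothness or weak convexity, together with nondegeneracy. Without such assumptions, bounded noise can allow convergence to a non-minimizer \cite{lihu}. From \cite{pemantle} we borrow the general plan of combining a uniform escape probability with a zero-one argument. Our counterexample adapts the classical spiralling gradient flow, see \cite{absil}.

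\textbf{Paper organization}. Section~\ref{sec:problem} states the clustering problem and Section~\ref{sec:method} the method. Section~\ref{sec:analysis} proves convergence. Section~\ref{sec:fixed} identifies the limits and treats continuous data. Section~\ref{sec:conclusion} concludes, and the Appendix proves one technical lemma.

\textbf{Notation}. We write $\N=\{0,1,\ldots\}$ and $[K]=\{1,\ldots,K\}$, and use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. Subscripts denote time and parentheses denote the center, as in $x_t(i)$. For $x\in\R^{Kd}$, we set $\|x\|_\infty=\max_i\|x(i)\|$. We use the strong law of large numbers (also for bounded martingale differences), the law of the iterated logarithm, Azuma's inequality and L\'evy's zero-one law in their textbook forms.

\section{Problem formulation}\label{sec:problem}

Let $\D\subset\R^d$ be a finite set, with a probability measure $\mu$ that gives weight $p_y>0$ to each $y\in\D$, and let $p=\min_y p_y$. The $K$-means cost of the centers $x\in\R^{Kd}$ is
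\begin{equation*}
W(x)=\sum_{y\in\D}p_y\min_{i\in[K]}\|x(i)-y\|^2 .
\end{equation*}
A clustering $C=(C(1),\ldots,C(K))$ is a partition of $\D$, with empty parts allowed. We have $W(x)=\min_C J(x,C)$, where
\begin{equation*}
J(x,C)=\sum_{i\in[K]}\sum_{y\in C(i)}p_y\|x(i)-y\|^2 .
\end{equation*}
Means of subsets of $\D$ are always weighted by $\mu$.

\begin{definition}\label{def:fixed}
A pair $(z,C)$ is a fixed point if $J(z,C)=W(z)$ and $z(i)$ is the mean of $C(i)$ whenever $C(i)\ne\emptyset$. It is tied if there are $i\ne j$ and $y\in C(i)$ with $\|z(j)-y\|=\|z(i)-y\|>0$.
\end{definition}

\begin{exmp}
Let $\mu$ be uniform on $\D=\{0,2,3\}$. Then $z=(1,3)$ and $C=(\{0,2\},\{3\})$ form a tied fixed point. If ties go to the first center, Lloyd's algorithm and the method of \cite{armacki}, started at $z$, stay there. However, $z$ is not a local minimizer, since $W(1,3-\epsilon)<W(z)$ for $0<\epsilon<1$.
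\end{exmp}

\section{The sequential method}\label{sec:method}

Fix a batch size $b\ge1$, initial centers $x_0\in\R^{Kd}$ and initial counts $N_0(i)\in\N$. Step $t\in\N$ has two parts.
\begin{enumerate}
\item \textit{Cluster assignment}: each $y\in\D$ belongs to $C_t(i)$, where $i$ is the smallest index minimizing $\|x_t(i)-y\|$. We say that $i$ owns $y$.
\item \textit{Center update}: draw fresh independent samples $Y_{t,1},\ldots,Y_{t,b}$ from $\mu$. If $n_t(i)$ of them lie in $C_t(i)$, set $N_{t+1}(i)=N_t(i)+n_t(i)$ and
\begin{equation}\label{eq:update}
x_{t+1}(i)=x_t(i)+\sum_{k:\,Y_{t,k}\in C_t(i)}\frac{Y_{t,k}-x_t(i)}{N_{t+1}(i)} .
\end{equation}
\end{enumerate}
A center that receives no sample does not move.

\begin{remark}
The choice $b=1$, $N_0(i)=1$ gives the method of \cite{macqueen}, and $N_0(i)=0$ gives those of \cite{bottou}, \cite{sculley}. An implementation only computes the owners of the sampled points. Random initializations are covered by conditioning on $x_0$.
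\end{remark}

The centers stay in the convex hull $\mathcal H$ of the data and the initial centers. After rescaling, we may assume that $\mathcal H$ has diameter at most $1$. For $s\ge t$ and any $v\in\R^d$, \eqref{eq:update} gives
\begin{equation}\label{eq:running}
N_s(i)(x_s(i)-v)=N_t(i)(x_t(i)-v)+\sum (Y-v),
\end{equation}
where the sum runs over the samples received by $i$ in steps $t,\ldots,s-1$. Taking $v=x_t(i)$, we get, if $N_s(i)>0$,
\begin{equation}\label{eq:speed}
\|x_s(i)-x_t(i)\|\le b(s-t)/N_s(i).
\end{equation}

Let $\mathcal M$ be the finite set of means of nonempty subsets of $\D$. Let $u_t(i)\in\mathcal M$ be the mean of $C_t(i)$, or a fixed element of $\mathcal M$ if $C_t(i)=\emptyset$. Set $\gamma_t(i)=n_t(i)/N_{t+1}(i)$, with $0/0=0$. Then \eqref{eq:update} is the noisy gradient step
\begin{equation}\label{eq:sa}
x_{t+1}(i)=x_t(i)+\gamma_t(i)\big(u_t(i)-x_t(i)\big)+\xi_t(i),
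\end{equation}
where $\xi_t(i)=\sum_{k:\,Y_{t,k}\in C_t(i)}(Y_{t,k}-u_t(i))/N_{t+1}(i)$.

Let $\F_t$ be generated by the samples drawn before step $t$. Let $\G_t$ be generated by $\F_t$ and the indices of the owners of $Y_{t,1},\ldots,Y_{t,b}$. The step-sizes $\gamma_t(i)$ are $\G_t$-measurable. Given $\G_t$, the samples are independent, each distributed as $\mu$ conditioned on its cluster. Hence
\begin{equation}\label{eq:noise}
\E[\xi_t(i)\mid\G_t]=0,\qquad \E[\|\xi_t(i)\|^2\mid\G_t]\le\beta_t(i),
\end{equation}
where $\beta_t(i)=n_t(i)/N_{t+1}(i)^2$. Along every sample path, $\sum_t\beta_t(i)\le\sum_{k\ge1}k^{-2}<2$.

\section{Convergence analysis}\label{sec:analysis}

Our first main result is the following.

\begin{theorem}\label{thm:conv}
For every finite dataset, every $K$ and $b$, and every initialization, almost surely there is a fixed point $(x_*,C_*)$ such that $x_t\to x_*$ and $C_t=C_*$ for all sufficiently large $t$.
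\end{theorem}

The theorem allows the dataset to have tied fixed points, and it allows centers to coincide or to own no data for long periods. We prove it through five lemmas. The first is a descent estimate of the kind used in \cite{macqueen}.

\begin{lemma}\label{lm:descent}
Almost surely, for each $i$, the series $\sum_t\xi_t(i)$ converges and $\sum_t\gamma_t(i)\|x_t(i)-u_t(i)\|^2<\infty$.
\end{lemma}
\begin{proof}
By \eqref{eq:noise}, the partial sums of $\xi_t(i)$ form an $L^2$-bounded martingale, which proves the first claim. Up to a term independent of $x$, the cost $J(x,C_t)$ equals $\sum_i\mu(C_t(i))\|x(i)-u_t(i)\|^2$. Moreover, $W(x_t)=J(x_t,C_t)$ and $W(x_{t+1})\le J(x_{t+1},C_t)$. Using \eqref{eq:sa}, \eqref{eq:noise} and $(1-\gamma)^2\le1-\gamma$ for $\gamma\in[0,1]$, we get
\begin{align*}
\E[W(x_{t+1})\mid\G_t]\le{}& W(x_t)+\sum_i\beta_t(i)\\
&-p\sum_i\gamma_t(i)\|x_t(i)-u_t(i)\|^2 .
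\end{align*}
Taking expectations and summing over $t$ shows that the second series has expectation at most $(1+2K)/p$.
\end{proof}

The next lemma is the argument of \cite{armacki}, \cite{kar}, adapted to a single center with arbitrary step-sizes.

\begin{lemma}\label{lm:fejer}
Let $v_{t+1}=v_t+\gamma_t(u_t-v_t)+\xi_t$ be a bounded sequence in $\R^d$, with $\gamma_t\in[0,1]$ and $u_t\in\mathcal M$. If $\sum_t\xi_t$ converges and $\sum_t\gamma_t\|u_t-v_t\|^2<\infty$, then $v_t$ converges.
\end{lemma}
\begin{proof}
Let $R_t=\sum_{s\ge t}\xi_s$ and $w_t=v_t+R_t$. Then $R_t\to0$ and
\begin{equation*}
w_{t+1}=w_t+\gamma_t(u_t-v_t)=(1-\gamma_t)w_t+\gamma_t(u_t+R_t).
\end{equation*}
Let $v$ be a limit point of $\{v_t\}$. Take any $\delta>0$ such that all points of $\mathcal M\setminus\{v\}$ are farther than $4\delta$ from $v$. Put $e_t=\gamma_t\|u_t-v_t\|$ if $\|u_t-v_t\|\ge\delta$, and $e_t=0$ otherwise. Then $e_t\le\gamma_t\|u_t-v_t\|^2/\delta$ is summable. Choose $T$ such that $\|w_T-v\|$, $\sup_{t\ge T}\|R_t\|$ and $\sum_{t\ge T}e_t$ are all at most $\delta$. We claim that, for $t\ge T$,
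\begin{equation*}
\|w_t-v\|\le\delta+\sum_{s=T}^{t-1}e_s\le2\delta .
\end{equation*}
Assume this at time $t$. If $\|u_t-v_t\|\ge\delta$, it follows at time $t+1$ from the triangle inequality. Otherwise $\|u_t-v\|<4\delta$, so $u_t=v$, and it follows from
\begin{equation*}
\|w_{t+1}-v\|\le(1-\gamma_t)\|w_t-v\|+\gamma_t\delta .
\end{equation*}
Since $\delta$ can be arbitrarily small, $v_t\to v$.
\end{proof}

Together, these lemmas give convergence of the centers.

\begin{lemma}\label{lm:limit}
There is a deterministic countable set $\mathcal Z\subset\mathcal H^K$ such that, almost surely, $x_t$ converges to a point of $\mathcal Z$.
\end{lemma}
\begin{proof}
Each center converges by Lemmas~\ref{lm:descent} and~\ref{lm:fejer}. If the limit of $x_t(i)$ is not in $\mathcal M$, Lemma~\ref{lm:descent} gives $\sum_t\gamma_t(i)<\infty$. Since $N_t(i)=(1-\gamma_t(i))N_{t+1}(i)$, the count is then bounded, and $x_t(i)$ is eventually constant. Only countably many positions can be reached in finitely many steps.
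\end{proof}

We turn to the clusters. Fix $z\in\mathcal Z$, and let $\D^\circ=\D\setminus\{z(1),\ldots,z(K)\}$. Until the proof of Theorem~\ref{thm:conv}, assume $\D^\circ\neq\emptyset$. Write $C^\circ(i)=C(i)\cap\D^\circ$, and let $W^\circ$, $J^\circ$ be the sums $W$, $J$ restricted to $y\in\D^\circ$. For $B\subset\D$, define
\begin{equation*}
g_i(B)=\sum_{y\in B}p_y\big(y-z(i)\big).
\end{equation*}
Let $a\in(0,1]$ be a lower bound on the nonzero values among the finitely many numbers
\begin{equation*}
\|y-z(i)\|,\quad\|g_i(B)\|,\quad|\langle g_i(B),y-z(i)\rangle| .
\end{equation*}
Define an increasing sequence $\Lambda_l$ and a decreasing sequence $\kappa_l$ by
\begin{equation}\label{eq:const}
\Lambda_0=\frac{4Kb}{p},\qquad\kappa_l=\frac{pa^2}{\Lambda_l+b},\qquad\Lambda_{l+1}=\frac{16b}{\kappa_l}.
\end{equation}
Put $r=\kappa_K/(16b)\le a/16$ and $\mathcal B=\{x:\|x-z\|_\infty\le r\}$.

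We record two facts about $\mathcal B$. First, since $2r<a$,
\begin{equation}\label{eq:own}
x_t\in\mathcal B\ \Longrightarrow\ C_t(i)\setminus C_t^\circ(i)\subset\{z(i)\}\ \text{ for all } i,
\end{equation}
and in that case $g_i(C_t(i))=g_i(C^\circ_t(i))$. Second, for $x,x'\in\mathcal B$ and any clustering $C$, expanding the squares gives
\begin{align}\label{eq:linear}
\begin{aligned}
\Big|J^\circ(x,C)&-J^\circ(x',C)-2\sum_i\big\langle g_i(C^\circ(i)),x'(i)-x(i)\big\rangle\Big|\\
&\le2r\max_{i:\,C^\circ(i)\ne\emptyset}\|x'(i)-x(i)\| .
\end{aligned}
\end{align}
Note also that $\sum_i\|g_i(C^\circ(i))\|\le1$.

\begin{definition}\label{def:critical}
Let $m_t=\min\{N_t(i):C_t^\circ(i)\ne\emptyset\}$. A time $t\ge1$ is critical at scale $m\in\N$ if there are $i\ne j$ and $y\in C^\circ_{t-1}(i)\cap C^\circ_t(j)$ such that
\begin{equation*}
m\le\min\{m_t,N_t(i)\}\quad\text{and}\quad N_t(j)\le\Lambda_0m .
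\end{equation*}
It is critical if it is critical at some scale.
\end{definition}

\begin{remark}\label{rmk:drop}
At a critical time, a point passes to a center whose step-size is comparable to the largest one among the owners of $\D^\circ$. In particular, if $m_t<m_{t-1}$, then $t$ is critical at scale $m_t$. Indeed, a center $j$ attaining $m_t$ has $C^\circ_{t-1}(j)=\emptyset$, so it has just received a point from a center whose count is at least $m_{t-1}$.
\end{remark}

The following lemma is the main step. After a critical time, there is a fixed probability that the centers leave $\mathcal B$, unless a center with a still smaller count takes over a point.

\begin{lemma}\label{lm:escape}
There is a deterministic $c>0$ with the following property. Let $t$ be critical at scale $m$, and let $\tau$ be the first time $s\ge t$ at which $x_s\notin\mathcal B$ or $m_s<m$. Then $\Pb(\tau<\infty\mid\F_t)\ge c$.
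\end{lemma}
\begin{proof}
Choose an integer $L\ge16b/\kappa_K$ such that
\begin{equation}\label{eq:L}
\sum_{k\ge L}\exp\big(-\kappa_K^2k/(512b^2)\big)\le1/2,
\end{equation}
and let $c=\frac12p^{b\lceil\Lambda_0L\rceil}$. We condition on $\F_t$, assume $x_t\in\mathcal B$, and take $i,j,y$ from Definition~\ref{def:critical}. Observe that if all samples in consecutive batches equal one point, then only the owner of that point moves, and it remains the owner.

Suppose first that $m<L$. If the next $\lceil\Lambda_0L\rceil$ batches consist of copies of $y$, center $j$ moves at least halfway to $y$. This distance is at least $(a-r)/2>2r$, so the centers leave $\mathcal B$. From now on, let $m\ge L$.

\emph{Step 1: separating the counts.} Since $N_t(j)\le\Lambda_0m$, there is an $l\in\{0,\ldots,K-1\}$ such that no count $N_t(k)$ lies in $(\Lambda_lm,\Lambda_{l+1}m)$. Call $k$ \emph{fast} if $N_t(k)\le\Lambda_lm$, and \emph{slow} otherwise. Write $\kappa=\kappa_l$ and $H=\Lambda_l+b$. Center $j$ is fast, and fast centers have counts at most $Hm$ up to time $t+m$. Call a time $s$ \emph{balanced} if $g_k(C_s^\circ(k))=0$ for every fast $k$, and set
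\begin{equation*}
\Gamma_s=W^\circ(x_t)-W^\circ(x_s).
\end{equation*}

\emph{Step 2: balanced times.} Let $s\in[t,\tau)$ be balanced. We have $\Gamma_s\le J^\circ(x_t,C_s)-J^\circ(x_s,C_s)$, and only slow centers contribute to the linear term in \eqref{eq:linear}. By \eqref{eq:speed}, \eqref{eq:const} and $m_s\ge m$,
\begin{equation}\label{eq:balanced}
\Gamma_s\le\Big(\frac{2b}{\Lambda_{l+1}}+2rb\Big)\frac{s-t}{m}\le\frac{\kappa(s-t)}{4m}.
\end{equation}

\emph{Step 3: unbalanced times.} For $t\le s<\min\{\tau,t+m\}$, abbreviate $g_k=g_k(C^\circ_s(k))$ and let
\begin{equation*}
A_s=2\sum_k\langle g_k,x_{s+1}(k)-x_s(k)\rangle .
\end{equation*}
Then $|A_s|\le2b/m$. If also $s+1<\tau$, then \eqref{eq:linear}, applied to $C_s$, gives
\begin{equation}\label{eq:onestep}
\Gamma_{s+1}-\Gamma_s\ge A_s-\frac{2rb}{m}\ge A_s-\frac{\kappa}{8m}.
\end{equation}
If $g_k\ne0$, then $u_s(k)-z(k)=g_k/\mu(C_s(k))$ by \eqref{eq:own}, so
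\begin{equation*}
2\langle g_k,u_s(k)-x_s(k)\rangle\ge2\|g_k\|^2-2r\|g_k\|\ge a^2 .
\end{equation*}
If such a $k$ is fast, then $\E[\gamma_s(k)\mid\F_s]\ge p/(Hm)$. By \eqref{eq:sa} and \eqref{eq:noise}, every center contributes a nonnegative amount to $\E[A_s\mid\F_s]$, and
\begin{equation}\label{eq:drift}
\E[A_s\mid\F_s]\ge\kappa/m\quad\text{if $s$ is not balanced.}
\end{equation}

\emph{Step 4: starting a descent.} If $g_j(C^\circ_t(j))\ne0$, let $\tilde C=C_t$. Otherwise, obtain $\tilde C$ from $C_t$ by returning $y$ to cluster $i$. As $y\ne z(j)$, in both cases $\tilde g=g_j(\tilde C^\circ(j))$ is nonzero. The point $y$ was owned by $i$ at time $t-1$, and each of $i,j$ has since moved by at most $b/m$. Hence
\begin{equation}\label{eq:near}
J^\circ(x_t,\tilde C)\le W^\circ(x_t)+4b/m .
\end{equation}
Since $\sum_{y'\in\tilde C^\circ(j)}p_{y'}\langle\tilde g,y'-z(j)\rangle=\|\tilde g\|^2>0$, there is a point $y'\in\tilde C^\circ(j)\subset C_t(j)$ with $\langle\tilde g,y'-z(j)\rangle\ge a$.

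Let $E_1$ be the event that the next $L$ batches consist of copies of $y'$. It has probability at least $p^{bL}$. On $E_1$ only $j$ moves, by $\lambda(y'-x_t(j))$ in total, where $\lambda=bL/N_{t+L}(j)\ge L/(Hm)$. If $t+L<\tau$, then \eqref{eq:linear} and \eqref{eq:near} give
\begin{equation}\label{eq:start}
\Gamma_{t+L}\ge\lambda(2a-4r)-\frac{4b}{m}\ge\frac{\kappa L-4b}{m}\ge\frac{3\kappa L}{4m}.
\end{equation}

\emph{Step 5: the descent continues.} For $t+L\le s\le t+m$, let $M_s$ be the sum of $A_q-\E[A_q\mid\F_q]$ over $t+L\le q<\min\{s,\tau\}$. This is a martingale with increments bounded by $4b/m$. Let $E_2$ be the event that $M_s\ge-\kappa(s-t)/(4m)$ for all such $s$. By Azuma's inequality and \eqref{eq:L}, $\Pb(E_2\mid E_1)\ge1/2$.

Suppose that $E_1\cap E_2$ occurs and $\tau>t+m$. We show by induction that
\begin{equation}\label{eq:induct}
\Gamma_s\ge\frac{\kappa(s-t)}{2m},\qquad t+L\le s\le t+m .
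\end{equation}
If \eqref{eq:induct} holds at all times in $[t+L,s)$, then none of them is balanced, by \eqref{eq:balanced}. Therefore \eqref{eq:onestep}, \eqref{eq:drift} and \eqref{eq:start} give
\begin{equation*}
m\Gamma_s\ge\frac{3\kappa L}{4}+\frac{7\kappa(s-t-L)}{8}-\frac{\kappa(s-t)}{4}\ge\frac{\kappa(s-t)}{2}.
\end{equation*}
In particular, $\Gamma_{t+m}\ge\kappa/2$. However, $W^\circ$ varies by at most $4r\le\kappa/4$ on $\mathcal B\cap\mathcal H^K$. This contradiction shows that $\tau\le t+m$ on $E_1\cap E_2$, an event of probability at least $c$.
\end{proof}

Centers with smaller counts can interrupt such a descent fewer than $K$ times in a row. This leads to the next lemma.

\begin{lemma}\label{lm:finite}
Almost surely on the event $\{x_t\to z\}$, there are only finitely many critical times.
\end{lemma}
\begin{proof}
Let $t$ be critical at scale $m$, and let $\nu\le K-1$ be the number of centers with $N_t(k)<m$. We claim that
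\begin{equation}\label{eq:exit}
\Pb(x_s\notin\mathcal B\text{ for some }s\ge t\mid\F_t)\ge c^{\nu+1}.
\end{equation}
Take $\tau$ from Lemma~\ref{lm:escape}. If $\tau<\infty$ and $x_\tau\in\mathcal B$, then $m_\tau<m\le m_{\tau-1}$, so $\tau$ is critical at scale $m_\tau$ by Remark~\ref{rmk:drop}. Counts never decrease. Hence a center attaining $m_\tau$ is among the $\nu$ centers above, and at most $\nu-1$ centers have $N_\tau(k)<m_\tau$. In particular, this case is impossible when $\nu=0$. Induction on $\nu$ proves \eqref{eq:exit}.

Let $E_T$ be the event that $x_s\in\mathcal B$ for all $s\ge T$. By L\'evy's zero-one law, $\Pb(E_T\mid\F_t)\to1$ almost surely on $E_T$. By \eqref{eq:exit}, $\Pb(E_T\mid\F_t)\le1-c^K$ at every critical $t\ge T$. Since $\{x_t\to z\}\subset\bigcup_TE_T$, the lemma follows.
\end{proof}

We can now complete the argument.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
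By Lemma~\ref{lm:limit}, it suffices to fix $z\in\mathcal Z$ and argue almost surely on $\{x_t\to z\}$.

Suppose $\D^\circ\ne\emptyset$. By Lemma~\ref{lm:finite} and Remark~\ref{rmk:drop}, $m_t$ is nondecreasing from some time $T$ on. Let $j_s$ be the first center attaining $m_s$. Given $\F_s$, it receives a sample in step $s$ with probability at least $p$. By the strong law, this happens for at least $pt-o(t)$ times $s\in[T,t)$. At those times the pairs $(j_s,N_s(j_s))$ are distinct and belong to $[K]\times\{0,\ldots,m_t\}$. Thus $K(m_t+1)\ge pt-o(t)$, and for large $t$ and all $j$,
\begin{equation*}
N_t(j)\le2bt\le\Lambda_0m_{t-1}.
\end{equation*}
If a point of $\D^\circ$ changed owner at such a time $t$, then $t$ would be critical at scale $m_{t-1}$. Hence there are sets $B_i$ with $C^\circ_t(i)=B_i$ for all large $t$. This also holds, trivially, when $\D^\circ=\emptyset$.

It remains to consider data points that equal a limit center. For large $t$ we have $C_t(i)\setminus B_i\subset\{z(i)\}$. Apply \eqref{eq:running} with $v=z(i)$ and let $s\to\infty$. The left side is $o(s)$, so the strong law gives $g_i(B_i)=0$. If $B_i\ne\emptyset$, then $z(i)$ is the mean of $B_i$. The set of points of $\R^d$ that the assignment rule gives to $i$ is convex, so it contains $z(i)$ for all large $t$.

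Now let $y\in\D\setminus\D^\circ$ be such that $B_i=\emptyset$ for all $i$ with $z(i)=y$. For large $t$, one of these centers has cluster $\{y\}$ and the others have empty clusters. The first can only move toward $y$ and the others do not move, so the owner of $y$ does not change.

Hence $C_t$ is eventually a constant $C_*$, with $g_i(C_*(i))=0$ for all $i$. Passing to the limit in $J(x_t,C_*)=W(x_t)$ shows that $(z,C_*)$ is a fixed point.
\end{proof}

\section{Fixed point analysis}\label{sec:fixed}

We now determine which fixed points can be limits, and then examine what happens without finiteness of the data.

\subsection{Case study: Finite Datasets}

The example in Section~\ref{sec:problem} shows that deterministic methods can stop at a tied fixed point. The sequential method does not.

\begin{theorem}\label{thm:min}
In the setting of Theorem~\ref{thm:conv}, almost surely $(x_*,C_*)$ is not tied and $x_*$ is a local minimizer of $W$. Moreover, both $\|x_t-x_*\|_\infty^2$ and $W(x_t)-W(x_*)$ are almost surely $O(t^{-1}\log\log t)$.
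\end{theorem}
\begin{proof}
Fix one of the countably many possible values $(z,C)$ of $(x_*,C_*)$. Put $P_i=\mu(C(i))$ and $\ell_t=\sqrt{t\log\log t}$, and define the centered random walks
\begin{equation*}
S_t(i)=\sum_{s<t}\ \sum_{k:\,Y_{s,k}\in C(i)}\big(Y_{s,k}-z(i)\big).
\end{equation*}
We argue almost surely on $\{(x_*,C_*)=(z,C)\}$. If $P_i=0$, then $x_t(i)=z(i)$ for large $t$. Otherwise $N_t(i)\sim bP_it$ and $S_t(i)=O(\ell_t)$, so \eqref{eq:running} gives
\begin{equation}\label{eq:expansion}
x_t(i)-z(i)=\frac{S_t(i)}{bP_it}+o(\ell_t/t).
\end{equation}
For large $t$ we have $W(x_t)-W(z)=\sum_iP_i\|x_t(i)-z(i)\|^2$, and the rates follow.

Suppose that $(z,C)$ is tied, with $i,j,y$ as in Definition~\ref{def:fixed}. By \eqref{eq:expansion},
\begin{equation*}
\|x_t(j)-y\|^2-\|x_t(i)-y\|^2=\frac{2Z_t}{bt}+o(\ell_t/t),
\end{equation*}
where
\begin{equation*}
Z_t=\frac{\langle S_t(i),y-z(i)\rangle}{P_i}-\frac{\langle S_t(j),y-z(j)\rangle}{P_j},
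\end{equation*}
and the last term is omitted if $P_j=0$. Here $Z_t$ is a sum of $bt$ independent, identically distributed, bounded and centered terms. Their variance is positive, since a sample equal to $y$ contributes $\|y-z(i)\|^2/P_i>0$. By the law of the iterated logarithm, $\liminf_t Z_t/\ell_t<0$. Thus $j$ is strictly closer to $y$ than $i$ is, infinitely often. This contradicts $C_t=C$ for large $t$.

Finally, let $(z,C)$ be untied. If $y\in C(i)$ has a second nearest center $j$, then $y=z(i)=z(j)$. It follows that $C(i)=\{y\}$, since any other point of $C(i)$ would give a tie. Such clusters contribute zero to $W(z)$. All other data points keep their unique nearest center for $x$ near $z$. So $W(x)$ is at least the sum of $\sum_{y\in C(i)}p_y\|x(i)-y\|^2$ over the remaining clusters. Each of these terms is minimized at $x(i)=z(i)$, and therefore $W(x)\ge W(z)$.
\end{proof}

\subsection{Case study: Beyond Finite Datasets}

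Lemma~\ref{lm:fejer} depends on the set $\mathcal M$ being finite. We now take MacQueen's original setting, in which $\mu$ has a density, $b=1$, and the first $K$ samples serve as initial centers, with count one.

\begin{theorem}\label{thm:osc}
There are positive $C^\infty$ probability densities on the closed unit ball of $\R^3$, arbitrarily close to the uniform density in the supremum norm, for which the centers of MacQueen's method with $K=2$ fail to converge with positive probability.
\end{theorem}

For $Y\sim\mu$, let $h(v)=\E|\langle v,Y\rangle|$, and let $\nabla_S$ denote the gradient on the unit sphere. The next lemma, proved in the Appendix, says that for symmetric data the direction of the two centers follows a gradient ascent of $h$.

\begin{lemma}\label{lm:reduce}
Let $\mu$ have a bounded even density, positive on the unit ball and zero outside it. Suppose that, for every unit vector $\theta$, the density of $\langle\theta,Y\rangle$ is at most $0.8$ and $0.3\le h(\theta)\le0.45$. Fix a unit vector $\theta_*$ and a sufficiently large even $n_0$. With positive probability, there are unit vectors $\theta_n$ and numbers $\rho_n\in[\frac14,\frac12]$, $n\ge n_0$, such that the two centers after $n$ samples are $\pm\rho_n\theta_n+o(1)$, $\theta_{n_0}=\theta_*+O(n_0^{-0.4})$, and
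\begin{equation}\label{eq:sphere}
\theta_{n+1}=\theta_n+\frac{\nabla_Sh(\theta_n)}{(n+1)\rho_n}+O(n^{-1.1}).
\end{equation}
The constants in $O(\cdot)$ depend only on $\mu$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:osc}]
For $\theta\in S^2$, let $\eta$ be its third coordinate and $\varphi$ its longitude. For $0<\eta\le\frac12$, define
\begin{equation*}
f(\theta)=e^{-1/\eta}(2+\sin\psi),\qquad\psi=\varphi-\eta^{-2}.
\end{equation*}
All derivatives of $f$ tend to zero at the equator, so $f$ extends to a smooth even function on $S^2$. It has no critical point with $0<\eta<\frac12$, because $\partial_\varphi f=0$ forces $\cos\psi=0$, and then $\partial_\eta f=f/\eta^2>0$.

The cosine transform is a bijection of the smooth even functions on $S^2$ \cite[Sec.~3.5]{schneider}. Thus there is a smooth even $\tilde f$ with $f(\theta)=\int_{S^2}|\langle\theta,\omega\rangle|\tilde f(\omega)\,d\omega$. Let $\chi\ge0$ be a nonzero smooth function with compact support in $(0,1)$. On the unit ball, take the density proportional to
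\begin{equation*}
1-\epsilon\,\chi(\|y\|)\,\tilde f(y/\|y\|).
\end{equation*}
Then $h=a_1-a_2f$ on $S^2$, where $a_2>0$ and $(a_1,a_2)\to(\frac38,0)$ as $\epsilon\downarrow0$. The marginal densities of the uniform ball are at most $\frac34$, so Lemma~\ref{lm:reduce} applies for small $\epsilon$. We also take $\epsilon$ so small that $4a_2\|\nabla_Sf\|/\eta\le0.005$ for $0<\eta\le\frac12$.

Let $\theta_*$ have third coordinate $0.1$, and work on the event of Lemma~\ref{lm:reduce}. For $G=\log\eta$ and $G=\log f$, the first derivatives are $O(\eta^{-3})$ and the second are $O(\eta^{-6})$. As long as
\begin{equation}\label{eq:band}
n^{-0.01}\le\eta_n\le1/4,
\end{equation}
Taylor's formula and \eqref{eq:sphere} give
\begin{equation}\label{eq:G}
G(\theta_{n+1})-G(\theta_n)=-\frac{a_2\langle\nabla_SG,\nabla_Sf\rangle(\theta_n)}{(n+1)\rho_n}+O(n^{-1.07}).
\end{equation}
For large $n_0$, the error terms have absolute sum at most $0.1$. The choice $G=\log\eta$ yields $\eta_n\ge0.9\,\eta_{n_0}n^{-0.005}$. The choice $G=\log f$ yields
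\begin{equation}\label{eq:monotone}
\log f(\theta_{n'})\le\log f(\theta_n)+0.1,\qquad n_0\le n\le n',
\end{equation}
and hence $1/\eta_n\ge1/\eta_{n_0}-\log3-0.1$. For large $n_0$ these bounds imply \eqref{eq:band} at the next index. By induction, \eqref{eq:band}--\eqref{eq:monotone} hold for all $n\ge n_0$.

Suppose that the centers converge, so that $\theta_n\to\theta_\infty$. If $\eta_\infty>0$, then $\nabla_Sf(\theta_\infty)\ne0$, and \eqref{eq:G} gives $\log f(\theta_n)\to-\infty$. This is impossible, as $f(\theta_\infty)>0$.

If $\eta_\infty=0$, use a branch of $\varphi$ that is continuous near $\theta_\infty$. Then $\varphi_n$ converges and $\psi_n\to-\infty$, while $\psi_{n+1}-\psi_n\to0$ by \eqref{eq:sphere} and \eqref{eq:band}. Hence there are arbitrarily large $n<n'$ with $\sin\psi_n=-1+o(1)$ and $\psi_{n'}=\psi_n-\pi+o(1)$. For these pairs, $\eta_{n'}^{-2}-\eta_n^{-2}\to\pi$, so $\eta_{n'}^{-1}-\eta_n^{-1}\to0$. It follows that
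\begin{equation*}
\log f(\theta_{n'})-\log f(\theta_n)\to\log3,
\end{equation*}
which contradicts \eqref{eq:monotone}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On every finite dataset, MacQueen's method and its mini-batch version, with their original step-sizes, almost surely settle on one clustering and converge to a local minimizer. The proof applies the finite dichotomy of \cite{armacki} to each center, and then shows that persistent changes of clusters are incompatible with convergence. For smooth densities, the centers need not converge. Our results are asymptotic: we do not bound the time of the last change of clusters, and the limit may have empty clusters or fail to be globally optimal.

\appendix

We prove the reduction used in Section~\ref{sec:fixed}. The noise is removed by the standard device of adding the tail of a martingale.

\begin{proof}[Proof of Lemma~\ref{lm:reduce}]
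Number the samples $Y_1,Y_2,\ldots$, including the two initial centers. Let $\sigma_k=1$ if $Y_k$ goes to the first center, and $\sigma_k=-1$ otherwise. Set
\begin{equation*}
\zeta_n=(v_n,q_n,w_n)=\frac1n\sum_{k\le n}(\sigma_kY_k,\ \sigma_k,\ Y_k).
\end{equation*}
The centers after $n$ samples are $(w_n+v_n)/(1+q_n)$ and $(w_n-v_n)/(1-q_n)$. Let $F(\zeta)=\E(\sigma Y,\sigma,Y)$, where $\sigma$ is the label of $Y\sim\mu$ under the centers determined by $\zeta$. Then
\begin{equation*}
\zeta_{n+1}=\zeta_n+\frac{F(\zeta_n)-\zeta_n+\varepsilon_{n+1}}{n+1},
\end{equation*}
with bounded martingale differences $\varepsilon_n$.

Let $\mathcal R=\{\frac14\le\|v\|\le\frac12,\ |q|\le0.1,\ \|w\|\le0.1\}$. On a neighborhood of $\mathcal R$, the two centers are distinct and their bisector depends smoothly on $\zeta$. The density is bounded and compactly supported, so $F$ is Lipschitz there. By symmetry, its last component $F_w$ is zero. If $w=0$ and $\theta=v/\|v\|$, then $\sigma$ is the sign of $\langle\theta,Y\rangle+q\|v\|/(1-q^2)$. Therefore, on $\mathcal R$,
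\begin{align*}
|F_q(v,q,0)|&\le2\cdot0.8\cdot\frac{|q|\|v\|}{1-q^2}\le0.9|q|,\\
F_v(v,0,0)&=\nabla h(v)=h(\theta)\theta+\nabla_Sh(\theta).
\end{align*}

With positive probability, the first $n_0$ samples lie alternately so close to $\frac38\theta_*$ and $-\frac38\theta_*$ that $\|\zeta_{n_0}-(\frac38\theta_*,0,0)\|\le n_0^{-0.4}$. Let $R_n=\sum_{k>n}\varepsilon_k/k$. Given the first $n_0$ samples, Azuma's inequality bounds the probability of $\|R_n\|>n^{-0.4}$ by $c_1\exp(-c_2n^{0.2})$ for $n\ge n_0$, with constants $c_1,c_2>0$. Thus, for large $n_0$, with conditional probability at least $\frac12$ we have $\|R_n\|\le n^{-0.4}$ for all $n\ge n_0$. We work on the intersection of these two events.

Put $\tilde\zeta_n=\zeta_n+R_n=(\tilde v_n,\tilde q_n,\tilde w_n)$. As long as $\tilde\zeta_n\in\mathcal R$,
\begin{equation*}
\tilde\zeta_{n+1}=\tilde\zeta_n+\frac{F(\tilde\zeta_n)-\tilde\zeta_n}{n+1}+O(n^{-1.4}).
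\end{equation*}
The last component reads $(n+1)\tilde w_{n+1}=n\tilde w_n+O(n^{-0.4})$, so $\tilde w_n=O(n^{-0.4})$. The second then gives
\begin{equation*}
|\tilde q_{n+1}|\le\Big(1-\frac{0.1}{n+1}\Big)|\tilde q_n|+O(n^{-1.4}),
\end{equation*}
so $\tilde q_n=O(n^{-0.1})$. These constants do not depend on $n_0$, because $\tilde w_{n_0}$ and $\tilde q_{n_0}$ are $O(n_0^{-0.4})$. The first component becomes
\begin{equation*}
\tilde v_{n+1}=\tilde v_n+\frac{\nabla h(\tilde v_n)-\tilde v_n}{n+1}+O(n^{-1.1}).
\end{equation*}
Writing $\rho_n=\|\tilde v_n\|$ and $\theta_n=\tilde v_n/\rho_n$, we obtain \eqref{eq:sphere} and
\begin{equation*}
\rho_{n+1}=\rho_n+\frac{h(\theta_n)-\rho_n}{n+1}+O(n^{-1.1}).
\end{equation*}
Hence $\rho_n$ stays within $O(n_0^{-0.1})$ of $[0.3,0.45]$. For large $n_0$, these bounds show by induction that $\tilde\zeta_n$ never leaves $\mathcal R$. Finally, $R_n$, $\tilde q_n$ and $\tilde w_n$ tend to zero, so the centers are $\pm\rho_n\theta_n+o(1)$.
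\end{proof}

\end{document}
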